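# The Price of Distributional Adaptivity in Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-policy can be trained to withstand a given amount of task distribution shift, but the amount met at test time is rarely known. We determine what this ignorance costs. An agent plays $N$ test tasks for $k$ episodes each, and is compared with the optimal distributionally robust meta-policy for the true radius of shift. Over all families of MDPs and all divergences, the minimax ratio of their regrets is $\Theta\big(1+\sqrt{k\log(2N)/N}\big)$, and it tends to one exactly when $N\gg k\log k$. We also find the rate of this convergence up to logarithmic factors. Selecting among robust meta-policies with a bandit algorithm, the existing approach, can require order $k^2$ tasks. The optimal procedure instead compares two meta-policies inside one task. If the $f$-divergence is also unknown, the ratio is $\Theta(\sqrt k)$ for every $N$. When every task can be solved perfectly, however, one meta-policy is within a factor $4.64$ of optimal for all $f$-divergences and all radii at once.

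## 1 Introduction

Meta reinforcement learning (meta-RL) obtains fast adaptation by tailoring exploration to a training distribution of tasks [5, 21]. The same tailoring makes it fragile. A robot that has only been rewarded near its starting point learns not to search further away, and fails when the targets move. Training against all task distributions within a radius $\epsilon$ repairs this, but the radius must be chosen before the test tasks are seen. A large radius wastes exploration, and a small one leaves tasks unsolved.

Ajay et al. [2] proposed to postpone the choice. Their method, DiAMetR, trains one robust meta-policy per radius and selects among them at test time with a bandit algorithm. They quantified the damage done by a wrong radius in a goal-reaching example, and left a general theory of adaptive robustness open. Can an agent that does not know the radius do as well as one that does, and how many test tasks does it need?

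The obstacle is that regret is not observed. A low return may come from a poor meta-policy or from a task in which little can be earned. Returns vary by order $k$ between tasks, while the regrets to be compared may be of order one. Our starting observation is that a task can be shared between two meta-policies, so that its unknown optimal value cancels. A second comparison, between the two halves of an uninterrupted run, removes the bias caused by stopping early. The resulting estimate has a variance proportional to the unobserved regret itself.

Our main contribution is the minimax price of an unknown radius, with no structural assumption on the tasks (Theorem 4.1). Adaptation becomes free at $k\log k$ test tasks, and the logarithm is necessary. The algorithm attaining this threshold, SplitSelect, satisfies an oracle inequality for any population of meta-policies (Theorem 5.1). We also show that selection from returns alone needs $k^2$ tasks (Theorem 4.2), and we determine the price of not knowing the divergence (Theorem 4.3).

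## 2 Related Work

Robust meta-learning usually fixes one objective in advance, such as the worst task [4] or one level of conditional value at risk [10]. Existing theory bounds the sensitivity of Bayesian algorithms to a wrong prior [18], or the regret on a single test task from a known set [16]. Engelen et al. [6] study the computational complexity of policy portfolios for robust MDPs, and deploy them with a bandit selector. None of these works gives guarantees relative to the robust optimum at every radius.

Within a single task, adapting to nested model classes is known to have a polynomial price [12, 15], and corralling and regret balancing give general upper bounds [1, 17]. The case $N=1$ of Theorem 4.1 is a tradeoff of this familiar kind. What is new is how the price disappears across tasks. Our algorithm uses log-barrier mirror descent, whose small-loss analysis is standard [1, 7, 20]. One observation per round cannot cancel a common offset in the losses [8], whereas two can [19]. We borrow this principle. In our setting the second observation has a cost, and obtaining it truncates the learning algorithm being evaluated.

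Theorem 4.3(b) is closest to simultaneous approximation of symmetric norms, which concatenates partial solutions of geometrically growing cost [9]. Gupta, Moondra and Singh [11] obtain a factor 4 in this way for deterministic ordering problems. Here only the expected cost on each task is controlled, so every truncated run may fail. We handle this with a randomized restart schedule, in the spirit of [14].

## 3 Preliminaries

**Meta-reinforcement learning.** A *problem* consists of a finite indexed family $\Theta$ of tasks, a training distribution $p$ on $\Theta$, and an integer $k\ge2$. Tasks are finite-horizon MDPs with common finite sets of states, actions and rewards. The return of an episode lies in $[0,1]$, and $J^*(\mathcal T)$ is the optimal expected return in task $\mathcal T$. A meta-policy $\pi$ is a randomized history-dependent policy for $k$ episodes of an unidentified task. If these have returns $R_1,\dots,R_k$, its *cost* is

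$$L(\pi,\mathcal T)=1+kJ^*(\mathcal T)-\mathbb E\sum_{t=1}^kR_t\ \in[1,k+1].$$

This is the cumulative regret plus one. The added unit keeps ratios finite, and is also present in the goal-reaching analysis of [2], which counts episodes up to and including the first success. We write $L(\pi,q)=\mathbb E_{\mathcal T\sim q}L(\pi,\mathcal T)$.

**Distributional robustness.** An uncertainty set $U$ is a nonempty set of distributions on $\Theta$. Its robust value is

$$\mathcal R^*(U)=\min_\pi\sup_{q\in U}L(\pi,q).$$

A collection $\mathcal U$ of such sets is *nested* if it is totally ordered by inclusion. The balls around $p$ in any one divergence or Wasserstein distance are nested. For nested $\mathcal U$ and every $v\ge1$, there is a meta-policy $\pi^v$ with

$$L(\pi^v,q)\le v\quad\text{whenever } q\in U\in\mathcal U\text{ and }\mathcal R^*(U)\le v. \tag{1}$$

Indeed, for these $U$ the sets $\{\pi:\sup_{q\in U}L(\pi,q)\le v\}$ are nonempty, compact and nested.

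For convex $f$ with $f(1)=0$, the $f$-divergence is

$$D_f(q\|p)=\sum_{p(\mathcal T)>0}p(\mathcal T)f\Big(\frac{q(\mathcal T)}{p(\mathcal T)}\Big)+f'(\infty)\,q\{\mathcal T:p(\mathcal T)=0\},$$

where $f'(\infty)=\lim_{t\to\infty}f(t)/t$. This includes total variation (TV) and both directions of KL, and it allows out-of-support shifts.

**Test-time adaptation.** A *procedure* $\mathcal A$ knows the problem, $\mathcal U$ and $N$. It plays $N$ tasks drawn independently from an unknown $q$, for $k$ episodes each, and may use all its past observations. Let $L_N(\mathcal A,q)$ be its expected cost per task. Its *price* is

$$\sup_{U\in\mathcal U}\ \sup_{q\in U}\ \frac{L_N(\mathcal A,q)}{\mathcal R^*(U)}.$$

Price one means that it matches the optimal robust guarantee for every uncertainty set simultaneously. Throughout, $c$, $C$ and the constants in asymptotic notation are positive and absolute.

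## 4 The Price of Distributional Adaptivity

### 4.1 Unknown Level of Distribution Shift

Let $P(k,N)$ be the supremum, over problems and nested collections, of the infimum of the price over procedures.

**Theorem 4.1.** *Let $k\ge2$ and $N\ge1$.*

*(a) The minimax price is*

$$P(k,N)=\Theta\Big(1+\sqrt{\frac{k\log(2N)}{N}}\Big).$$

*(b) Its excess over one satisfies $c\,\psi\le P(k,N)-1\le C\,\psi\log^2(kN)$, where*

$$\psi=\begin{cases}(k/N)^{1/2}&\text{if }N\le k,\\ (k/N)^{1/4}&\text{if }k\le N\le k^5,\\ (k^2/N)^{1/3}&\text{if }N\ge k^5.\end{cases}$$

*(c) Along any sequence with $k\to\infty$, we have $P(k,N)\to1$ if and only if $N/(k\log k)\to\infty$.*

*All these lower bounds hold for the balls of $\mathrm{KL}(q\|p)$. For the balls of TV and of $\mathrm{KL}(p\|q)$, the minimax price is at least $\sqrt{k/N}/12$.*

The three regimes have different causes. With few tasks, the agent must pay to look for rare tasks in which further exploration would have been valuable. With more tasks, it must separate meta-policies of nearly equal regret, and each comparison makes it pay for exploration twice. For $N\ge k^5$ this overhead exceeds the saving in variance, and ordinary bandit selection attains the optimal rate up to logarithms.

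### 4.2 Selection from Returns Alone

Call a procedure a *return-based selector* over a class $\Pi$ if it runs one member of $\Pi$ on each task, and chooses it using only its earlier choices and the total returns of earlier tasks. The Thompson sampler of DiAMetR is an example.

**Theorem 4.2.** *Let $\mathcal U$ be the balls of TV or of $\mathrm{KL}(p\|q)$. For all $k\ge2$ and $N\ge1$, there are a problem and a class $\Pi$, containing an exactly optimal robust meta-policy for every radius, such that every return-based selector over $\Pi$ has price at least $\sqrt k/(256N^{1/4})$.*

These are the divergences used in the analysis and the algorithm of [2]. At $N=k\log^2k$ the optimal price tends to one, while return-based selection can lose a factor $k^{1/4-o(1)}$ even after perfect training.

### 4.3 Unknown Divergence

The divergence may be as hard to specify as the radius. Let $\mathcal F$ be the collection of all balls $\{q:D_f(q\|p)\le\epsilon\}$, over all $f$ and all $\epsilon\ge0$. This collection is not nested in general.

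**Theorem 4.3.** *(a) For every $N$, the minimax price for $\mathcal F$ is $\Theta(\sqrt k)$.*

*(b) Suppose that $J^*(\mathcal T)=1$ for every task. Then one meta-policy $\pi^\star$ satisfies*

$$\sup_{q\in U}L(\pi^\star,q)\le\kappa\,\mathcal R^*(U)\quad\text{for all }U\in\mathcal F,\qquad \kappa=\frac{6}{3\log3-2}<4.64.$$

*The constant $\kappa$ cannot be replaced by one smaller than $4$, even for the balls of $\mathrm{KL}(q\|p)$ alone.*

In the worst case, then, test tasks cannot replace a correct choice of divergence. Part (b) covers the goal-reaching model of [2, Section 4.3], where regret is observable. There, up to a constant factor, the agent needs neither the radius, nor the divergence, nor any earlier test task.

## 5 SplitSelect: An Algorithm for Test-Time Selection

### 5.1 Comparing Meta-Policies Within a Task

For positive probability vectors $u,w$, let

$$B(u,w)=\sum_j\Big(\frac{u_j}{w_j}-1-\log\frac{u_j}{w_j}\Big).$$

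**Algorithm 1: SplitSelect**

Given: meta-policies $\pi_0,\dots,\pi_M$, a positive probability vector $w$, and $\delta\in(0,\frac12]$. Set $w^1=w$, $h=\lfloor k/2\rfloor$ and $\eta=\delta^2/(48k)$. For task $n=1,\dots,N$:

1. Draw $I,I'\sim w^n$ and $\xi\sim\mathrm{Bernoulli}(\delta)$ independently.
2. Run $\pi_I$ for $h$ episodes.
3. For the remaining $k-h$ episodes, continue $\pi_I$ if $\xi=0$, and run $\pi_{I'}$ from an empty history if $\xi=1$.
4. Let $\Delta$ be the average return in step 3 minus the average return in step 2. Set
$$Z=\Delta\Big(\frac{k\,\xi}{\delta}-\frac{(k-h)(1-\xi)}{1-\delta}\Big),\qquad g^n=\frac{Z}{w^n_I}\,e_I.$$
5. Let $w^{n+1}$ minimize $\eta\langle x,g^n\rangle+B(x,w^n)$ over probability vectors $x$.

**Theorem 5.1.** *For every fixed sequence of tasks $\mathcal T_1,\dots,\mathcal T_N$ and every positive probability vector $u$, the expected total cost of SplitSelect is at most*

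$$\frac{1+\delta}{1-\delta}\Big(\sum_{n=1}^N\sum_{j=0}^Mu_jL(\pi_j,\mathcal T_n)+\frac{48k}{\delta^2}B(u,w)\Big).$$

The factor in front multiplies regret, although the algorithm never observes regret. The additive term is linear in $k$ and does not grow with $N$.

### 5.2 Choosing the Population

For parameters $\rho\ge1$ and $M\ge1$, we use the meta-policies from (1):

$$v_j=\rho(1+\delta)^j,\qquad \pi_j=\pi^{v_j},\qquad w_j=\frac{\rho}{(M+1)v_j}\quad(j\ge1), \tag{2}$$

with the remaining weight on $w_0$. The grid is geometric in the robust value, which is a training-time quantity. Each meta-policy starts with weight inversely proportional to its cost, so that conservative ones are tried rarely until they prove useful. Part (a) of Theorem 4.1 needs only $O(\log 2N)$ meta-policies.

## 6 Discussion

Distributional adaptivity can be guaranteed in every meta-RL problem, and $k\log k$ is the worst-case number of test tasks at which it becomes free. Bandit selection from total returns can miss this threshold by a nearly quadratic margin.

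Some gaps remain. Theorem 4.1(b) is tight only up to logarithms, and the best constant in Theorem 4.3(b) lies between $4$ and $4.64$. For TV and $\mathrm{KL}(p\|q)$ individually, we determine the price up to a factor $\sqrt{\log 2N}$, but not its rate of convergence to one. The lower bounds are worst-case statements, and several use many actions and very skewed training distributions. Finally, we take robust training as solved and do not address its computational or statistical cost.

## References

[1] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

[2] A. Ajay, A. Gupta, D. Ghosh, S. Levine, P. Agrawal. Distributionally adaptive meta reinforcement learning. NeurIPS, 2022.

[3] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[4] L. Collins, A. Mokhtari, S. Shakkottai. Task-robust model-agnostic meta-learning. NeurIPS, 2020.

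[5] Y. Duan et al. RL²: Fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779, 2016.

[6] K. Engelen, S. Junges, G. A. Pérez, M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.

[7] D. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: Robustness of fast convergence. NeurIPS, 2016.

[8] S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.

[9] D. Golovin, A. Gupta, A. Kumar, K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. FSTTCS, 2008.

[10] I. Greenberg, S. Mannor, G. Chechik, E. Meirom. Train hard, fight easy: Robust meta reinforcement learning. NeurIPS, 2023.

[11] S. Gupta, J. Moondra, M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.

[12] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

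[13] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[14] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Information Processing Letters, 1993.

[15] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

[16] M. Mutti, A. Tamar. Test-time regret minimization in meta reinforcement learning. ICML, 2024.

[17] A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.

[18] M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS, 2021.

[19] T. S. Thune, Y. Seldin. Adaptation to easy data in prediction with limited advice. NeurIPS, 2018.

[20] C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.

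[21] L. Zintgraf et al. VariBAD: A very good method for Bayes-adaptive deep RL via meta-learning. ICLR, 2020.

## Appendix A: Proof of Theorem 5.1

**Summary of proof:** We show that (1) $g^n$ estimates the vector of costs up to a common offset, and (2) its variance is bounded by the expected cost. Then (3) the mirror descent inequality absorbs this variance.

Condition on the past before task $n$. Write $\ell^n_j=L(\pi_j,\mathcal T_n)$ and $J^*=J^*(\mathcal T_n)$. Let $r_m(j)$ be the expected regret of $\pi_j$ in its first $m$ episodes. Every episode has conditional expected return at most $J^*$, so $r_m(j)$ is nondecreasing in $m$. Also $r_k(j)=\ell^n_j-1$.

*Mean.* With $\bar r=\sum_jw^n_jr_{k-h}(j)$,

$$\mathbb E[\Delta\mid I=j,\xi=1]=\frac{r_h(j)}h-\frac{\bar r}{k-h},\qquad \mathbb E[\Delta\mid I=j,\xi=0]=\frac{r_h(j)}h-\frac{r_k(j)-r_h(j)}{k-h}.$$

In $k$ times the first expression minus $k-h$ times the second, the terms in $r_h(j)$ cancel. Hence

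$$\mathbb E g^n_j=\mathbb E[Z\mid I=j]=r_k(j)-\frac{k\bar r}{k-h}.$$

The last term does not depend on $j$, so $\mathbb E\langle w^n-u,g^n\rangle=\langle w^n-u,\ell^n\rangle$. The expected cost of task $n$ is at most $\langle w^n,\ell^n\rangle+\delta\bar r\le(1+\delta)\langle w^n,\ell^n\rangle$.

*Variance.* Consider a block of $m\ge k/3$ consecutive episodes in a run of $\pi_j$, with returns $R_t$ and conditional means $\mu_t$. Then

$$Y:=J^*-\frac1m\sum_t R_t=\frac1m\sum_t(J^*-\mu_t)+\frac1m\sum_t(\mu_t-R_t).$$

The first term lies in $[0,1]$ and has mean at most $r_k(j)/m$. The second is an average of martingale differences and has second moment at most $1/(4m)$. Thus $\mathbb EY^2\le2\ell^n_j/m\le6\ell^n_j/k$.

For either value of $\xi$, the variable $\Delta$ is a difference of two such terms, each with index distributed as $w^n$. Therefore $\mathbb E[\Delta^2\mid\xi]\le24\langle w^n,\ell^n\rangle/k$, and

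$$\mathbb EZ^2\le k^2\Big(\frac1\delta+\frac1{1-\delta}\Big)\frac{24\langle w^n,\ell^n\rangle}k\le\frac{48k}\delta\langle w^n,\ell^n\rangle.$$

*Mirror descent.* The function $B$ is the Bregman divergence of $-\sum_j\log x_j$. The minimizer in step 5 is interior, so first-order optimality gives

$$\eta\langle w^{n+1}-u,g^n\rangle=B(u,w^n)-B(u,w^{n+1})-B(w^{n+1},w^n).$$

Put $a_j=\eta w^n_jg^n_j$. Since $|Z|\le k/\delta$, we have $|a_j|\le1/2$. Hence

$$\eta\langle w^n-w^{n+1},g^n\rangle-B(w^{n+1},w^n)\le\sum_j\max_{x>0}\big[(1+a_j)(1-x)+\log x\big]=\sum_j\big[a_j-\log(1+a_j)\big]\le\eta^2Z^2.$$

Add the two displays, sum over $n$, divide by $\eta$ and take expectations:

$$\mathbb E\sum_n\langle w^n-u,\ell^n\rangle\le\frac{B(u,w)}\eta+\delta\,\mathbb E\sum_n\langle w^n,\ell^n\rangle.$$

Rearranging and multiplying by $1+\delta$ proves the theorem. ∎

## Appendix B: Proof of Theorem 4.1, Upper Bounds

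**Summary of proof:** We apply Theorem 5.1 with a comparator concentrated on the correct level, and then tune the parameters.

Use the population (2). Then $w_j\ge\rho/((M+1)v_j)$ for all $j\ge0$, and $\sum_{j\ge1}w_jv_j\le\rho$.

Fix $q\in U\in\mathcal U$ and put $v=\mathcal R^*(U)$. If $v\le v_M$, let $i$ be the least index with $v_i\ge v$. By (1), $L(\pi_j,q)\le v_j$ for every $j\ge i$. For $\theta\in(0,1]$, set $u_j=\theta w_j$ for $j<i$ and $u_j=\delta w_j$ for $j>i$. Put the remaining mass on $i$, so that $u_i\in[w_i,1]$.

Since $i\le(1+\delta)^i/\delta=v_i/(\rho\delta)$,

$$B(u,w)\le i\log\frac1\theta+\frac1{w_i}+M\log\frac1\delta\le\frac{v_i}\rho\,G,\qquad G:=\frac1\delta\log\frac1\theta+(M+1)\Big(1+\log\frac1\delta\Big).$$

Averaging Theorem 5.1 over the tasks gives

$$L_N(\mathcal A,q)\le\frac{1+\delta}{1-\delta}\Big(v_i+\delta\rho+\theta(k+1)+\frac{48kG}{\delta^2N}\cdot\frac{v_i}\rho\Big). \tag{3}$$

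*Part (a).* Take $\delta=1/2$, $\theta=1/N$, $\rho=1+\sqrt{k\log(2N)/N}$ and $M=\lceil\log_{3/2}(2N)\rceil$. Then $(k+1)/N$ and $kG/N$ are both $O(\rho^2)$. There are three cases.

- If $v\le\rho$, apply Theorem 5.1 with $u=w$ instead. This gives $L_N\le6\rho\le6\rho v$.
- If $\rho<v\le v_M$, then $v_i\le3v/2$, and (3) gives $L_N=O(\rho v)$.
- If $v>v_M$, then $v>2N\rho\ge k/\rho$, so $L_N\le k+1\le2\rho v$.

*Parts (b) and (c).* Take $\rho=1$, $\theta=\delta/(k+1)$ and $M=\lceil\log_{1+\delta}(k+1)\rceil$. Now $v\le v_M$ always holds, $v_i\le(1+\delta)v$, and $G=O(\delta^{-1}\log k\log(1/\delta))$. Let $y=k\log k/N$. If $y\le1/16$, then (3) with $\delta=y^{1/4}$ gives

$$P(k,N)-1=O\big(\delta+y\delta^{-3}\log(1/\delta)\big)=O\big(y^{1/4}\log(1/y)\big).$$

This proves sufficiency in (c). Together with (a), used when $y>1/16$, it proves the upper bound in (b) for $N\le k^5$.

For $N\ge k^5$, use the same grid with $\delta=(k^2/N)^{1/3}\le1/2$. Treat each $\pi_j$ as an arm whose reward is the total return divided by $k$. In any stochastic bandit with $M+1$ arms and rewards in $[0,1]$, the MOSS algorithm has expected regret $O(\sqrt{(M+1)N})$ [3]. Its price is therefore at most $1+\delta+O(k\sqrt{M/N})=1+O(\delta\sqrt{\log k})$. ∎

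## Appendix C: Proof of Theorem 4.1, Lower Bounds

**Summary of proof:** We show that (1) KL balls can imitate any chain of task classes. We then build chains in which the agent must (2) detect rare opportunities, or (3) choose among nearly equal ways to explore.

In all our constructions, an episode is one action followed by a reward and a final state. The final state may display information.

### C.1 Reduction to Chains of Task Classes

**Lemma C.1.** *Partition $\Theta$ into nonempty classes $\Theta_0,\dots,\Theta_M$. Let $\Theta_{\le j}=\Theta_0\cup\dots\cup\Theta_j$ and $V_j=\min_\pi\max_{\mathcal T\in\Theta_{\le j}}L(\pi,\mathcal T)$. For every $\zeta>0$, there are $p$ and $\mathrm{KL}(\cdot\|p)$-balls $U_j$ such that $U_j$ contains every distribution on $\Theta_{\le j}$ and $\mathcal R^*(U_j)\le V_j+\zeta$.*

*Proof.* For large $A$, let $p(\mathcal T)\propto\exp(-A^j)$ on $\Theta_j$. The normalizer lies in $[e^{-1},|\Theta|]$. So the radius $\epsilon_j=A^j+\log|\Theta|$ admits every distribution on $\Theta_{\le j}$.

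For $j<M$ and $S=\Theta\setminus\Theta_{\le j}$, we have $\log(1/p(S))\ge A^{j+1}-1-\log|\Theta|$. Data processing gives $q(S)\log(1/p(S))\le\epsilon_j+\log2$ for $q\in U_j$. Hence $q(S)\le\zeta/k$ for large $A$, and the meta-policy attaining $V_j$ has cost at most $V_j+\zeta$ on $U_j$. ∎

Letting $\zeta\to0$, it suffices to choose distributions $q_j$ on $\Theta_{\le j}$ and bound from below the *ratio* $\max_jL_N(\mathcal A,q_j)/V_j$ of every procedure.

### C.2 Rare Opportunities

There is one *safe* arm, paying $1/2$, and a set of *risky* arms. In the *empty* task all risky arms pay $0$. In a *needle* task one risky arm, the needle, pays $1$ instead.

**Lemma C.2.** *For $1\le\lambda\le k$ and $M=1+\lfloor\log_2\min\{N,k/\lambda\}\rfloor$,*

$$P(k,N)\ge\min\Big\{\frac\lambda8,\ 1+\frac{Mk}{12\lambda N}\Big\}.$$

*Proof.* Take $M$ groups of risky arms, of sizes $m_j=2^{j-1}\lceil k/(2\lambda N)\rceil$. Since $m_1\le\max\{1,k/(\lambda N)\}$, we have $\phi_j:=\lambda m_j/k\le1$.

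Let $\Theta_0$ contain the empty task, and let $\Theta_j$ contain the tasks with a needle in group $j$. Then $V_0=1$. Searching the first $j$ groups and keeping the best arm shows that $V_j\le2m_j$. Let $q_0$ be the point mass on the empty task. Under $q_j$, a task has a uniformly placed needle in group $j$ with probability $\phi_j$, and is otherwise empty.

Fix the procedure's random seed and run it on $N$ empty tasks. Let $z_{nj}$ count the distinct arms of group $j$ tried in task $n$, and put $Z_j=\sum_nz_{nj}$.

Under $q_j$ the procedure follows this run until it first hits a needle. By a union bound, there is no hit before task $n$ with probability at least $1-\lambda Z_j/k$. Given this, task $n$ contains a needle that is missed with probability $\phi_j(1-z_{nj}/m_j)$. A miss causes regret at least $k/2$. The regret per task is therefore at least

$$\frac{\lambda m_j}2\Big(1-\frac{\lambda Z_j}k\Big)_+\Big(1-\frac{Z_j}{Nm_j}\Big)\ge\frac{\lambda m_j}2\Big(1-\frac{3\lambda Z_j}k\Big).$$

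Average over the seed. If the ratio is at most $\lambda/8$, then $\mathbb EZ_j\ge k/(6\lambda)$ for every $j$. Each risky pull has regret $1/2$ in the empty task, so $L_N(\mathcal A,q_0)\ge1+Mk/(12\lambda N)$. ∎

For TV or $\mathrm{KL}(p\|q)$ and $N\le k$, keep only the first group, and take $p=q_0$ and $\lambda=\sqrt{k/N}$. The ball of radius zero has value $1$, and any ball containing $q_1$ has value at most $2m_1$. The same argument gives price at least $\sqrt{k/N}/12$. For $N>k$ this bound is trivial.

### C.3 Nearly Equal Ways to Explore

**Lemma C.3.** *$P(k,N)\ge1+1/(48K)$, where $K=\big\lceil10\max\{1,(N/k)^{1/4},(N/k^2)^{1/3}\}\big\rceil$.*

*Proof.* Put $d=Kk$, $\sigma=1/(8d)$ and $\delta=k\sigma=1/(8K)$. For $s\in\{1,\dots,d\}$, let $\mu_s=1/2+s\sigma$ and $s^-=\max\{s-1,1\}$.

*Tasks.* The actions are a large set $\mathcal G$ of arms and $K$ *hints*. A task in $\Theta_i$, for $0\le i\le K$, is specified by $s$ and distinct arms $g_0,\dots,g_K\in\mathcal G$. Rewards are Bernoulli, with the following means.

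- For $1\le j\le K$, arm $g_j$ has mean $\beta_j=\mu_s$ if $j=i$, and $\beta_j=\mu_{s^-}$ otherwise.
- Arm $g_0$ has mean $J^*=\mu_s+i\sigma$. All other arms have mean $0$.
- Hint $j\in\{1,\dots,K\}$ has mean $\beta_j-1/4$ and displays $g_j$.

Taking hint $j$ and then playing $g_j$ has regret $1/4+i\delta+\delta\mathbf 1[j\ne i,\,s>1]$ on $\Theta_i$. Thus $V_j\le5/4+\max\{j,1\}\delta\le11/8$.

Let $q_i$ be the distribution on $\Theta_i$ with uniform arm labels and an independent $s\sim\nu$. Here $\nu(s)=a_s^2/D$, with $a_s=\min\{s,d+1-s\}$ and normalizer $D\ge d^3/12$. If $\nu^-$ is the law of $s^-$, then $|\nu^-(s)-\nu(s)|\le4a_s/D$. Hence

$$\mathrm{KL}(\nu^-\|\nu)\le\chi^2(\nu^-\|\nu)\le16d/D\le192/d^2. \tag{4}$$

*What a good procedure must do.* Suppose the ratio is at most $1+\delta/6$. Modify the game so that pulling an arm not yet displayed in the current task always pays $0$. The two games differ with probability at most $Nk(K+1)/(|\mathcal G|-K)$. For large $\mathcal G$, the modified game therefore satisfies

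$$L_N(\mathcal A,q_i)\le5/4+\max\{i,1\}\delta+\delta/4. \tag{5}$$

Let $\mathbb P_i$ be the law of the modified interaction under $q_i$. Let $H$ be the set of hints taken in a task. In a task from $\Theta_i$, the sum over episodes of $J^*$ minus the mean reward is at least

$$\tfrac14+i\delta+\tfrac14(|H|-1)_++\delta\mathbf 1[i\notin H,\,s>1].$$

This also holds when $H$ is empty, since then every pull pays $0$. Compare with (5), averaging over the $N$ tasks. Under $\mathbb P_0$, the average of $(|H|-1)_+$ has expectation at most $5\delta$. For $i\ge1$, the fraction $F_i$ of tasks with $i\in H$ satisfies $\mathbb E_iF_i\ge3/4-\nu(1)\ge0.74$.

On the other hand, $K^{-1}\sum_i\mathbb E_0F_i\le(1+5\delta)/K\le0.14$. Pinsker's and Jensen's inequalities give

$$\sum_{i=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge K/2. \tag{6}$$

*Available information.* Fix $i\ge1$. The arm labels, and everything in a task before its first hint $j$, are uninformative. When that hint is chosen, add $\beta_i$ to the transcript if $j=i$, and add $s$ if $j\ne i$. This can only increase the divergence. By (4), the added entry contributes at most $192/d^2$ in the first case. It contributes nothing in the second.

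Given this entry, all of $\beta_1,\dots,\beta_K$ are determined under both laws, and $\beta_j$ is the same under both. If $j\ne i$, only $\beta_i$ can differ. Any two differing reward means lie in $[1/4,3/4]$ and differ by $\sigma$, so such a pull contributes at most $16\sigma^2/3\le1/d^2$. Such pulls occur only in tasks with $i\in H$ and $|H|\ge2$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac1{d^2}\sum_{\text{tasks}}\Big(192\,\mathbb P_0(\text{first hint is }i)+k\,\mathbb P_0(i\in H,\ |H|\ge2)\Big).$$

Sum over $i$ and use $|H|\mathbf 1[|H|\ge2]\le2(|H|-1)_+$. With (6), this yields $K/2\le N(192+10k\delta)/d^2$, that is,

$$1\le\frac{384N}{K^3k^2}+\frac{5N}{2K^4k}.$$

This contradicts the choice of $K$. ∎

### C.4 Completing the Proof

For (a), let $\lambda=\sqrt{k\log(2N)/N}\le\sqrt k$. If $\lambda<1$, then $P\ge1$ suffices. Otherwise $N\le2k^2$ and $k/\lambda\ge\sqrt k$. Lemma C.2 then has $M\ge c\log(2N)$ and gives $P\ge c\lambda$.

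For (b) with $N\ge k$, Lemma C.3 is the claim. For $N\le k$, Lemma C.3 gives $P-1\ge c$, and Lemma C.2 with $\lambda=\sqrt{k/N}$ gives $P\ge\sqrt{k/N}/12$. Together these give $P-1\ge c\sqrt{k/N}$.

For necessity in (c), take $\lambda=16$ in Lemma C.2. If $N=O(k\log k)$ along a subsequence, then $Mk/N$ stays bounded away from zero, and so does $P-1$. ∎

## Appendix D: Proof of Theorem 4.2

**Summary of proof:** Random reward offsets leave regret unchanged but hide the needles from the total return.

Take the empty and needle tasks of Section C.2, with $m=\lceil\sqrt k/N^{1/4}\rceil$ risky arms. Give each task an offset $u\in\{0,\dots,2k\}$. An arm with original reward $r$ now displays $r$ and pays $r/2+u/(4k)$. Add *flat* tasks, indexed by $u\in\{0,\dots,4k\}$, in which every arm pays $u/(4k)$ and displays as in the empty task. Four times the total return always lies in $\{0,\dots,4k\}$.

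Under $q_\phi$, the task is a uniform flat task with probability $1/2$. Otherwise it has a uniform offset, and contains a uniform needle with probability $\phi$. Set $p=q_0$ and $\phi=1/(4\sqrt N)$. The ball of radius zero has value $1$, and every ball has value at most $2m$. In particular the price is at least $1$, so we may assume $N\le k^2$. Then $m\le2\sqrt k/N^{1/4}$.

Let $\Pi$ consist of the meta-policies that use displayed states but ignore rewards. Given any $\pi$, let $\pi'\in\Pi$ draw its own uniform offset and feed $\pi$ the corresponding rewards. Flat tasks have no regret. So $L(\pi',q)=L(\pi,q')$, where $q'$ is $q$ with the offsets of non-flat tasks redrawn. Redrawing preserves $p$, and hence maps each ball into itself by data processing. Thus $\Pi$ contains a robust optimum for every radius.

For $\pi\in\Pi$, let $z$ be the expected fraction of risky arms that it tries when there is no needle. Its regret is at least $mz/8$ under $p$, and at least $\phi k(1-z)/8$ under $q_\phi$.

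Let $Q_0,Q_1$ be the laws of its total return under $p$ and $q_\phi$. Because of the flat tasks, both give mass at least $1/(2(4k+1))$ to every possible value. We also have $\|Q_0-Q_1\|_1\le\phi$. Since the actions are independent of the offset, $\|Q_0-Q_1\|_\infty\le\phi/(2(2k+1))$. Hence $\mathrm{KL}(Q_0\|Q_1)\le\chi^2(Q_0\|Q_1)\le2\phi^2$.

The selector's two transcript laws thus have KL divergence at most $2N\phi^2=1/8$, and TV distance at most $1/4$. Let $\bar z$ be the average of $z$ over its choices. If $\mathbb E_p\bar z\ge1/4$, the price is at least $m/32$. Otherwise $\mathbb E_{q_\phi}\bar z\le1/2$, and the price is at least $\phi k/(32m)\ge\sqrt k/(256N^{1/4})$. ∎

## Appendix E: Proof of Theorem 4.3

**Summary of proof:** (1) For each cost threshold, one meta-policy is best for all $f$-divergences. (2) Random restarts combine all thresholds when regret is observable. (3) Two constructions give the lower bounds.

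### E.1 One Meta-Policy per Threshold

Let $W_\tau(\pi)=\{\mathcal T:L(\pi,\mathcal T)>\tau\}$. Choose $\hat\pi_\tau$ to minimize $p(W_\tau(\pi))$, making this set empty whenever possible. Write $W_\tau=W_\tau(\hat\pi_\tau)$. It suffices to choose among finitely many meta-policies, namely one minimizer of $\max_{\mathcal T\notin W}L(\pi,\mathcal T)$ for each $W\subsetneq\Theta$. So the choice can be made piecewise constant in $\tau$.

**Lemma E.1.** *If $q\in U\in\mathcal F$, then $\int_0^\infty q(W_\tau)\,d\tau\le\mathcal R^*(U)$, and $\tau\,q(W_\tau)\le\mathcal R^*(U)$ for every $\tau>0$.*

*Proof.* Let $\pi$ attain $\mathcal R^*(U)$, and list the tasks $\mathcal T_1,\mathcal T_2,\dots$ by decreasing $L(\pi,\cdot)$. Divide $[0,1]$ into consecutive intervals $I_j$ of lengths $p(\mathcal T_j)$. Let $\varrho$ be the decreasing rearrangement on $[0,1]$ of $q/p$ under $p$. Let $s$ be the mass of $q$ outside the support of $p$. Define

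$$q'(\mathcal T_j)=\int_{I_j}\varrho+s\mathbf 1[j=1].$$

By Jensen's inequality, averaging $\varrho$ over the intervals does not increase $\int f(\varrho)$. By convexity, adding mass $s$ to one task adds at most $sf'(\infty)$. Hence $D_f(q'\|p)\le D_f(q\|p)$ for every $f$, and $q'\in U$.

If $W_\tau(\pi)$ is empty, so is $W_\tau$. Otherwise $W_\tau(\pi)$ is an initial segment of the list, and

$$q(W_\tau)\le s+\int_0^{p(W_\tau)}\varrho\le s+\int_0^{p(W_\tau(\pi))}\varrho=q'(W_\tau(\pi)).$$

Since $L(\pi,q')\le\mathcal R^*(U)$, the two claims follow from the tail integral formula and Markov's inequality. ∎

For $\tau=\sqrt{k+1}$, the lemma gives $L(\hat\pi_\tau,q)\le\tau+(k+1)q(W_\tau)\le2\sqrt{k+1}\,\mathcal R^*(U)$. This is the upper bound in (a).

### E.2 Upper Bound in (b)

When $J^*=1$, regret is the expected sum of the observed *shortfalls* $1-R_t\in[0,1]$.

Let $(\log t_j)_{j\in\mathbb Z}$ be a stationary renewal process with increments distributed as $\log\gamma$, where $\gamma$ is uniform on $[1,3]$. The points $t_j$ have intensity $dt/(\mu t)$, with $\mu=\mathbb E\log\gamma=\frac32\log3-1$.

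The meta-policy $\pi^\star$ works in stages until it has played $k$ episodes. Stage $j$ starts $\hat\pi_{2t_j/3}$ from an empty history. It begins another episode as long as the shortfall accumulated in the stage is at most $t_{j+1}-t_j-1$. So the stage accumulates shortfall at most $t_{j+1}-t_j$, and stages with $t_j<1/2$ play nothing.

**Lemma E.2.** *For every task, $L(\pi^\star,\mathcal T)\le\kappa\int_0^\infty\mathbf 1[\mathcal T\in W_\tau]\,d\tau$.*

*Proof.* Fix $s\in(0,1/2)$ and index the points so that $t_0$ is the first one above $s$. Then $t_0\le3s$, and the later ratios $t_{j+1}/t_j$ are independent copies of $\gamma$.

Extend each stage virtually to a full run of $k$ episodes, and let $T_j$ be one plus the shortfall of that run. Given $t_j$ and the earlier stages, $T_j$ is independent of $t_{j+1}$ and has mean $L(\hat\pi_{2t_j/3},\mathcal T)$. Say that stage $j$ *succeeds* if $t_j+T_j\le t_{j+1}$. A successful stage is never interrupted. So one plus the total shortfall of $\pi^\star$ is at most $F=t_J+T_J$, where $J$ is the first success. This index is finite almost surely, since $T_j\le k+1$.

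Let $\Phi_j=2t_j$ if no stage before $j$ has succeeded, and $\Phi_j=F$ otherwise. In the first case, condition on $t_j$ and $y=1+T_j/t_j$. For $y\le3$, the expectation of $\Phi_{j+1}/t_j$ is

$$y\,\mathbb P(\gamma\ge y)+2\,\mathbb E[\gamma\mathbf 1(\gamma<y)]=\frac{y(3-y)}2+\frac{y^2-1}2=1+\frac32(y-1).$$

For $y>3$ it is $4$. So the conditional expectation of $\Phi_{j+1}-\Phi_j$ is $\min\{\frac32T_j,3t_j\}-t_j$. After averaging over $T_j$, this is at most $0$ if $\mathcal T\notin W_{2t_j/3}$, and it is always at most $2t_j$.

By Fatou's lemma and the intensity formula,

$$\mathbb EF\le6s+\int_0^\infty2t\,\mathbf 1[\mathcal T\in W_{2t/3}]\,\frac{dt}{\mu t}=6s+\frac3\mu\int_0^\infty\mathbf 1[\mathcal T\in W_\tau]\,d\tau.$$

Let $s\to0$ and note that $3/\mu=\kappa$. ∎

Averaging over $\mathcal T\sim q$ and applying Lemma E.1 proves the upper bound in (b).

### E.3 Lower Bound in (b)

A task is a pair $(\theta,g)$ with $\theta\in\{1,\dots,k\}$, where $g$ is one of $k^2$ arms. Arm $g$ pays $1$, and all other actions pay $0$. There are also probes $x\in\{1,\dots,k\}$. Probe $x$ displays $g$ with probability $1-e^{-1/x}$ if $x\ge\theta$, and never displays it otherwise.

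Apply Lemma C.1 with classes ordered by $\theta$, and let $q_\theta$ be uniform on class $\theta$. Repeating probe $\theta$ until $g$ appears shows that $V_\theta\le\theta+2$.

Fix a meta-policy's seed, and consider the actions it takes as long as it has found nothing. Let $\Lambda_t(\theta)$ be the sum of $1/x$ over the probes $x\ge\theta$ among the first $t$ of these actions. Then $\sum_\theta\Lambda_t(\theta)\le t$. The sequence contains arm $g$ with probability at most $1/k$, so $L(\pi,q_\theta)\ge\sum_{t\le k}e^{-\Lambda_t(\theta)}$.

Let $2\le t\le k$ and $a=t/2$. The minimum of $e^{-\Lambda}/\theta^2+\Lambda/a^2$ over $\Lambda\ge0$ is $(1+2\log(a/\theta))/a^2$ for $\theta\le a$, and $1/\theta^2$ for $\theta>a$. Summing over $\theta$,

$$\sum_\theta\frac{e^{-\Lambda_t(\theta)}}{\theta^2}\ge\frac3a+\frac1a-\frac1k-\frac t{a^2}-O\Big(\frac{\log t}{t^2}\Big)=\frac4t-\frac1k-O\Big(\frac{\log t}{t^2}\Big).$$

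Summing over $t$ and averaging over the seed gives $\sum_\theta L(\pi,q_\theta)/\theta^2\ge4\log k-O(1)$. Meanwhile $\sum_\theta V_\theta/\theta^2\le\log k+O(1)$. The ratio is thus at least $4-O(1/\log k)$.

### E.4 Lower Bound in (a)

We use the classical fact that locating a threshold among $A$ positions takes $\log_2A$ binary queries (see [13]).

Let $m=\lceil\sqrt k\rceil$ and $A=k2^{Nk}$. Take the safe arm and $m$ risky arms, and add *tests* $1,\dots,A$, each paying $0$ and displaying a bit. For each $b\le A$, there is an empty task $Y_b$ and a group $X_b$ of $m$ needle tasks. Test $a$ is positive on $Y_b$ exactly when $b>a$, and on $X_b$ exactly when $b\ge a$.

Order the groups as $Y_1,\dots,Y_A,X_A,\dots,X_1$. Let $p$ be uniform within groups, and give each group $1/(k+1)$ times the mass of the previous one. Define

$$f_a(t)=m\Big(t-\frac1{p(Y_a)}\Big)_++k\Big(t-\frac1{p(X_a)}\Big)_+,\qquad U_a=\{q:D_{f_a}(q\|p)\le1\}.$$

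Let $q_a$ put mass $1-1/m$ on $Y_a$ and spread the rest uniformly on $X_a$. The first term of $f_a$ contributes at most $1$ to its divergence and the second contributes $0$, so $q_a\in U_a$.

Every $q\in U_a$ gives mass at most $1/m+1/k\le2/m$ to the groups after $Y_a$, and at most $2/k$ to the groups after $X_a$. Consider the meta-policy that takes test $a$, searches the risky arms if it is positive, and then keeps the best known arm. Its regret is $1/2$ on the groups up to $Y_a$, at most $m$ on the following groups up to $X_a$, and at most $k$ afterwards. Hence $\mathcal R^*(U_a)<6$.

Now draw $a$ uniformly and run any procedure on $q_a$. Modify the game so that tests on $X_a$ are answered as on $Y_a$. The two games agree until test $a$ is used.

In the modified game, fix the seed and the presence and position of all needles. The interaction is then a binary decision tree of depth at most $Nk$ that does not depend on $a$. It contains fewer than $2^{Nk}$ tests. So test $a$ is used with probability at most $1/k$, and the average costs in the two games differ by at most $1$.

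In the modified game, tests reveal nothing about the current needle. Given $a$ and the past, let $z$ be the expected fraction of risky arms tried if the current task is empty. The expected regret in this task is at least

$$\Big(1-\frac1m\Big)\frac{mz}2+\frac{(1-z)k}{2m}\ge\frac{\sqrt k}4.$$

Thus $L_N(\mathcal A,q_a)\ge\sqrt k/4$ in the original game for some $a$, and the price is at least $\sqrt k/24$. This completes the proof of Theorem 4.3. ∎
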